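# Triangle theorems on compression rate at arbitrary temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q_V(T)$ be the partition function, free energy, energy, or statistical mechanical entropy of an optimal computer $V$ at a temperature $T\in(0,1)$. Tadaki showed that $Q_V(T)$ has compression rate $T$ when $T$ is computable, and that $T$ has compression rate $T$ when $Q_V(T)$ is computable. We ask what happens when neither number is assumed computable. Let $a$ and $b$ be the upper compression rates of $T$ and $Q_V(T)$. We show that $|a-b|\le T\le a+b$, and that $a+b=T$ holds only if $a=0$ or $b=0$. We then determine, up to closure, which triples $(T,a,b)$ occur. If the computer may vary, they are dense in the region given by these inequalities. A triple in this region is a limit of occurring triples for *every* optimal computer if and only if $\max(a,b)\ge T$ or $a+b\ge1$.

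*Key words:* algorithmic randomness, compression rate, fixed point theorem, Chaitin $\Omega$ number, thermodynamic quantities

## 1 Introduction

Algorithmic information theory (AIT) measures a finite object by the length of its shortest program. The compression rate of a real is the number of program bits needed, asymptotically, for each bit of its binary expansion.

Tadaki [10] read the lengths of halting programs as energy levels. This gives a partition function $Z(T)$, a free energy $F(T)$, an energy $E(T)$, and an entropy $S(T)$. Let $Q$ be one of them, and let $0<T<1$. If $T$ is computable, the compression rates of $T$ and $Q(T)$ are $(0,T)$. If $Q(T)$ is computable, the fixed point theorems of [10, 11] say that they are $(T,0)$. In both cases one number carries information at rate $T$ and the other carries none. *Can the temperature and the thermodynamic quantity share this information?*

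In this paper we show that they cannot share it without loss, and that the size of the loss depends on the optimal computer. The two upper compression rates always form a triangle with $T$. If both are below $T$, their sum is strictly greater than $T$. For suitable computers the sum comes arbitrarily close to $T$. For other computers, throughout a prescribed compact range of temperatures, it must be nearly $1$. We also find, up to closure, all triples that no optimal computer can avoid.

For example, consider the temperatures at which both rates equal $1/4$. For every optimal computer they are dense in $(0,1/4)$ and absent from $[1/2,1)$. Any closed subinterval of $(1/4,1/2)$ contains such a temperature for some optimal computers and none for others. In contrast, the temperatures at which both rates equal $1/2$ are dense in $(0,1)$ for every optimal computer.

Section 2 gives preliminaries, and Section 3 reviews the previous results. Section 4 states the main results and proves the lemmas they use. Section 5 completes the proofs, and Section 6 draws the consequences for the set of possible rates.

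## 2 Preliminaries

### 2.1 Basic notation

For a real $\alpha$, the string $\alpha{\restriction}n$ consists of the first $n$ bits of its fractional part, in the expansion with infinitely many zeros. We use the same notation for prefixes of words. Finite objects are identified with their binary codes. Logarithms are to base two. Intervals have positive length, and dyadic intervals and squares are half-open. We write $f\asymp g$ if $f/g$ lies between two positive constants.

### 2.2 Algorithmic information theory

A *computer* is a partial recursive function on binary strings with prefix-free domain. The elements of its domain are its *programs*. It is *optimal* if it simulates every computer with a bounded increase in program length. We fix an optimal computer $U$, with program-size complexity $H$, conditional complexity $H(\cdot\mid\cdot)$, and halting probability $\Omega$. We use the following standard facts [5, 7].

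* **Kraft–Chaitin theorem.** Given a recursive list of pairs $(l,z)$ with $\sum2^{-l}\le1$, there is a computer with exactly one program for each pair, of length $l$ and with output $z$. If the sum is merely finite, then $H(z)\le l+O(1)$ for all listed pairs.
* **Symmetry of information.** $H(z,z')=H(z)+H(z'\mid z)$ up to a term logarithmic in $|z|+|z'|$. The same holds under any additional condition.
* $H(\Omega{\restriction}n)\ge n-O(1)$, and the programs for $U$ of length at most $n$ can be computed from $\Omega{\restriction}n$.

For an optimal computer $V$, fix a recursive enumeration $p_1,p_2,\dots$ of its programs without repetition. Let $\tau(j)=\tau_V(j)$ be the largest $s$ with $|p_s|\le j$, or $0$ if there is none. The next lemma is folklore on busy beaver functions (cf. [2]).

**Lemma 2.1.** *We have $H(\tau(j))=j+O(1)$, and $s<\tau(H(s)+O(1))$ for all $s$. Each of $\tau(j)$ and $\Omega{\restriction}j$ has complexity $O(\log j)$ given the other.*

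*Proof.* The computer $p_s\mapsto s$ gives $H(\tau(j))\le j+O(1)$. From $s$ one can compute a string that is not an output of $p_1,\dots,p_s$. That string has a program of length at most $H(s)+O(1)$, which must come after $p_s$. This proves the second assertion, and hence $H(\tau(j))\ge j-O(1)$.

From $\Omega{\restriction}(j+O(1))$ one computes an upper bound for $\tau(j)$, and then $\tau(j)$ itself. The converse follows by symmetry of information. ∎

### 2.3 Compression rate

The *upper compression rate* of a real $\alpha$ is
$$\bar\rho(\alpha)=\limsup_{n\to\infty}\frac{H(\alpha{\restriction}n)}{n}.$$
When the limit exists, it is the *compression rate* $\rho(\alpha)$. An assertion $\rho(\alpha)=a$ includes the existence of the limit.

## 3 The previous results

For a nonempty multiset $D$ of positive integers with $\sum_{l\in D}2^{-l}\le1$, and for $0<T<1$, put
$$Z[D](T)=\sum_{l\in D}2^{-l/T},\qquad F[D](T)=-T\log Z[D](T),$$
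$$E[D](T)=\frac{\sum_{l\in D}l\,2^{-l/T}}{Z[D](T)},\qquad S[D](T)=\frac{E[D](T)-F[D](T)}{T}.$$
These functions are analytic on $(0,1)$. Throughout the paper, **$Q$ is any fixed one of $Z,F,E,S$**. We write $Q_V=Q[D]$ when $D$ is the multiset of program lengths of $V$.

**Theorem 3.1** (Tadaki [9, 10]). *If $V$ is optimal and $T\in(0,1)$ is computable, then $\rho(Q_V(T))=T$.*

**Theorem 3.2** (fixed point theorems, Tadaki [10, 11]). *If $V$ is optimal, $T\in(0,1)$, and $Q_V(T)$ is computable, then $\rho(T)=T$.*

In both cases Tadaki also proves the lower bound $Tn-O(1)$ for the complexity of the first $n$ bits. He shows in [12] that different optimal computers can give disjoint sets of fixed points.

For computable $T<1$, the complexity of $Z_V(T){\restriction}n$ is $Tn+O(1)$ [14, Theorem 3]. See also Calude, Hay and Stephan [4] on reals with this property, and [13] on reductions between $Z_V(T)$ and the halting problem. Lemmas 4.7 and 4.8 below are counterparts of these facts that are uniform in the temperature. In a different setting, Dougherty, Lutz, Mauldin and Teutsch [6] study how adding a point of the Cantor set can cancel randomness.

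To our knowledge, the possible pairs of rates of $T$ and $Q_V(T)$ have not been studied without a computability assumption on one of the two numbers.

## 4 The main results

Define
$$\Delta=\{(t,a,b)\in(0,1)\times[0,1]^2:\ |a-b|\le t\le a+b\},$$
$$\Delta_0=\{(t,a,b)\in\Delta:\ \max(a,b)\ge t\ \text{ or }\ a+b\ge1\}.$$
The first three theorems concern every optimal computer.

**Theorem 4.1** (triangle theorem). *Let $V$ be optimal and $T\in(0,1)$. Each of the numbers $H(T{\restriction}n)$, $H(Q_V(T){\restriction}n)$, $Tn$ is at most the sum of the other two plus $O(\log n)$. In particular, $(T,\bar\rho(T),\bar\rho(Q_V(T)))\in\Delta$.*

**Theorem 4.2** (gap theorem). *For every optimal $V$ and every compact interval $I\subset(0,1)$ there is $\varepsilon>0$ with the following property. If $T\in I$, and both $\bar\rho(T)$ and $\bar\rho(Q_V(T))$ are less than $T$, then*
$$\bar\rho(T)+\bar\rho(Q_V(T))\ge(1+\varepsilon)T.$$

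**Theorem 4.3** (unavoidable rates). *Let $V$ be optimal and let $I\subset(0,1)$ be an interval. Let $a,b$ be continuous functions with $(t,a(t),b(t))\in\Delta_0$ for all $t\in I$. Then there is $T\in I$ with $\rho(T)=a(T)$ and $\rho(Q_V(T))=b(T)$.*

The next two theorems show how small and how large the gap can be.

**Theorem 4.4** (computers with a small gap). *Let $a,b$ be rationals, and let $I\subset(0,1)$ be an interval on which $\max(a,b)<t<a+b$. Then there are an optimal $V$ and $T\in I$ with $\rho(T)=a$ and $\rho(Q_V(T))=b$.*

**Theorem 4.5** (computers with a large gap). *For every $\eta>0$ and every compact interval $I\subset(0,1)$ there is an optimal $V$ with the following property. If $T\in I$, and both $\bar\rho(T)$ and $\bar\rho(Q_V(T))$ are less than $T$, then*
$$\bar\rho(T)+\bar\rho(Q_V(T))\ge1-\eta.$$

The rest of this section prepares the proofs. We replace $F$ by $-F$, which changes complexities by $O(1)$ and makes all four quantities increasing. Put
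$$\delta_l(t)=l^\kappa2^{-l/t},$$
where $\kappa=0$ for $Z$ and $-F$, and $\kappa=1$ for $E$ and $S$.

Fix $I=[t_-,t_+]\subset(0,1)$ with dyadic rational endpoints. Fix also a finite multiset $D_0$ containing two different lengths. A multiset $D$ is *admissible* if $D\supseteq D_0$ and $\sum_{l\in D}2^{-l}\le1$. We write $D+l$ for $D$ with one more copy of $l$. Inequalities between functions are meant on $I$.

**Lemma 4.6.** *There are positive integers $c,l_0$ and a rational $\zeta>2$ such that the following hold for all $l\ge l_0$ and all admissible $D$.*

1. *$2^{-1/t_-}\le\delta_{l+1}/\delta_l\le1/\zeta$ and $\delta_l\le2^{-l}$. Moreover, $\delta_l(t')\le2\delta_l(t)$ if $|t-t'|\le1/(cl)$.*
2. *$1/c\le Q[D]'\le c$.*
3. *$\delta_l/c\le Q[D+l]-Q[D]\le c\,\delta_l$.*

*Proof.* Part 1 holds for any rational $\zeta\in(2,2^{1/t_+})$, once $c$ and $l_0$ are large.

Give each $l\in D$ the probability $2^{-l/t}/Z$. Each member of $D_0$ has probability bounded away from $0$ and $1$. Also $l^22^{-l/t}=O(2^{-l})$. Hence $Z$, the mean $E$, the Shannon entropy $S$, and the variance $\mathrm{Var}$ are all $\asymp1$, uniformly in $D$. Termwise differentiation gives the thermodynamic relations of [11]:
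$$Z'=\frac{\ln2}{t^2}ZE,\qquad (-F)'=S,\qquad E'=\frac{\ln2}{t^2}\mathrm{Var},\qquad S'=\frac{E'}t.$$
This proves part 2.

Put $x=2^{-l/t}$. Adding $l$ increases $Z$, $-F$ and $E$ by
$$x,\qquad t\log(1+x/Z),\qquad \frac{(l-E)x}{Z+x},$$
respectively. It increases $S$ by $1/t$ times the sum of the last two. This proves part 3. ∎

When an optimal $V$ is given, we take for $D_0$ the lengths of an initial part of $p_1,p_2,\dots$. We fix a stage $s_0\ge\tau(l_0)$ beyond this part, and put $Q_s=Q[\{|p_1|,\dots,|p_s|\}]$ for $s\ge s_0$.

For $i\ge l_0$, divide the stages $s\ge s_0$ into consecutive *$i$-epochs*. The epoch beginning at $s$ consists of all $s'\ge s$ with
$$\sum_{s<r\le s'}\zeta^{\,i-|p_r|}<1 .$$
Let $N_i$ be the number of $i$-epochs.

**Lemma 4.7.** *Let $V$ be optimal.*

1. *$\sum_i2^{-i}N_i<\infty$.*
2. *If $s\le s'$ lie in one $i$-epoch, then $0\le Q_{s'}-Q_s\le c\,\delta_i$.*
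3. *There is a constant $c_1$ such that the last $i$-epoch begins between $\tau(i)$ and $\tau(i+c_1)$.*
4. *$Q_V-Q_{\tau(j)}\asymp\delta_j$, uniformly on $I$ and in all large $j$.*

*Proof.* If consecutive epochs begin at $s$ and $s'$, then $\sum_{s<r\le s'}\min(1,\zeta^{i-|p_r|})\ge1$. Thus
$$N_i\le1+\sum_r\min(1,\zeta^{i-|p_r|}).$$
Since $\zeta>2$, we have $\sum_i2^{-i}\min(1,\zeta^{i-l})=O(2^{-l})$. Part 1 follows from Kraft's inequality.

In part 2, each $p_r$ with $s<r\le s'$ is longer than $i$. So $\delta_{|p_r|}\le\zeta^{i-|p_r|}\delta_i$, and Lemma 4.6 applies.

Every stage $r>s_0$ with $|p_r|\le i$ begins an $i$-epoch. On the other hand, by part 1 and the Kraft–Chaitin theorem, the first stage of any $i$-epoch has complexity at most $i+O(1)$. Lemma 2.1 now gives part 3.

The stage $\tau(j)$ lies in the last $(j-c_1)$-epoch, which gives the upper bound in part 4. By Lemma 2.1, a program of length at most $j+O(1)$ appears after $\tau(j)$, which gives the lower bound. ∎

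**Lemma 4.8.** *Let $V$ be optimal. Each of the strings $t{\restriction}n$, $Q_V(t){\restriction}n$, $\Omega{\restriction}\lfloor tn\rfloor$ has complexity $O(\log n)$ given the other two, uniformly in $t\in I$.*

*Proof.* Put $j=\lceil tn+2\log n\rceil$. From the third string and $O(\log n)$ bits we obtain $n$, $\tau(j)$, and a rational subinterval of $I$ that contains $t$ and has length at most $1/(cj)$. On that subinterval, $Q_V-Q_{\tau(j)}=O(2^{-n})$ by Lemma 4.7. Since $Q_V'\asymp1$, knowing either $t$ or $Q_V(t)$ to within $2^{-n}$ lets us compute the other to within $O(2^{-n})$.

Conversely, let $x$ and $y$ be $t$ and $Q_V(t)$, rounded down to multiples of $2^{-n}$. Search for $s\ge s_0$ with $Q_s(x)>y-(c+1)2^{-n}$. The search succeeds, and then $Q_V(x)-Q_s(x)=O(2^{-n})$. Hence every later program has length at least $tn-O(1)$. We can therefore compute $\tau(\lfloor tn\rfloor-O(1))$ and apply Lemma 2.1. ∎

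The next lemma turns the hypothesis of Theorems 4.2 and 4.5 into a statement about mass near the graph of $Q_V$. Its point is that the mass at scale $\delta_j$ can be estimated before the last program of length about $j$ appears. Define the *band*
$$\mathcal B_j(f;\alpha,\beta)=\{(t,y):\ t_-\le t<t_+,\ \ \alpha\delta_j(t)<y-f(t)<\beta\delta_j(t)\}.$$

**Lemma 4.9.** *Let $\omega\in[0,1)$ be rational. There are $j_0$, finite measures $\nu_{j_0}\ge\nu_{j_0+1}\ge\cdots$ on $[t_-,t_+)\times\mathbb R$, and integers $\sigma(j)$ such that the weights*
$$W_j(f;\alpha,\beta)=\int_{\mathcal B_j(f;\alpha,\beta)}\delta_j(t)^{-\omega}\,d\nu_j$$
*have the following properties for $f=Q[D]$ with $D$ admissible.*

1. *If $t_-<T<t_+$, $a=\bar\rho(T)<T$, and $b=\bar\rho(f(T))<T$, then*
$$W_j(f;-1,1)\ge2^{(\omega-a-b)j/T-o(j)}.$$
2. *From a finite $D$, numbers $j\ge j_0$ and $s$, and integers $-j\le\alpha<\beta\le j$, one can compute a rational $W_{j,s}(f;\alpha,\beta)\ge0$ such that*
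$$W_{j,s}(f;\alpha,\beta)\le W_j(f;\alpha-1,\beta+1)\quad\text{for all }s,$$
$$W_j(f;\alpha,\beta)\le8W_{j,s}(f;\alpha,\beta)+4^{-j}\quad\text{for }s\ge\sigma(j).$$
3. *For every optimal $V$ and every constant $e$, we have $\sigma(j)\le\tau_V(j-e)$ for all large $j$.*

*Proof.* Let $\mu$ put mass $2^{-H(q)}$ on each rational $q$. Let $\mu_s\le\mu$ be its approximation from the first $s$ programs for $U$.

Let $\mathcal P_j$ consist of the maximal dyadic squares in $[t_-,t_+)\times\mathbb R$ whose side is at most $\delta_j(t)/(16c)$, where $t$ is the left edge of the square. For $j\ge j_0$ with $j_0$ large, these squares form a partition, their sides are $\asymp\delta_j(t)$, and $\mathcal P_{j+1}$ refines $\mathcal P_j$.

Put $h_j=j-\lfloor\sqrt j\rfloor$. Call $J\times J'\in\mathcal P_j$ *$j$-light* if $\min(\mu(J),\mu(J'))\le2^{-h_j}$. At a given point, let $\pi_j$ be the cube of the smallest side of an $i$-light square containing the point, over $j_0\le i\le j$. If there is no such square, let $\pi_j=1$. Then $\pi_j$ is constant on each square of $\mathcal P_j$ and nonincreasing in $j$. Set
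$$\nu_j=\pi_j\cdot(\mu\times\mu).$$

*Part 1.* The square of $\mathcal P_j$ containing $(T,f(T))$ lies in $\mathcal B_j(f;-1,1)$ and has side $2^{-j/T+o(j)}$. Its two sides have $\mu$-measure at least $2^{-aj/T-o(j)}$ and $2^{-bj/T-o(j)}$. Since $a,b<T$, the square is $j$-light for only finitely many $j$. So $\pi_j(T,f(T))$ is bounded away from $0$, and the estimate follows.

*Part 3.* Fix an integer $C$ such that all squares of $\mathcal P_j$ have side at least $2^{-Cj}$. Consider the pairs $(J,r)$, where $J$ is a dyadic interval of length between $2^{-Cj}$ and $1$, $r$ is a positive integer, and $\mu(J)>r2^{-h_j}$. There are at most $(Cj+1)2^{h_j}$ such pairs.

Let $\sigma(j)$ be the least $s$ such that they all satisfy $\mu_s(J)>r2^{-h_j}$. It is computable from $j$ and the number of pairs. Hence $H(\sigma(j))\le j-\sqrt j+O(\log j)$, and Lemma 2.1 applies.

*Part 2.* Define $\pi_{j,s}\le\pi_j$ with $\mu_s$ in place of $\mu$. For $s\ge\sigma(j)$ we have $\pi_{j,s}=\pi_j$. For such $s$ we also have $\mu_s\ge\mu/2$ on both sides of each square of $\mathcal P_j$ that is not $j$-light.

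On a square of $\mathcal P_j$ meeting $\mathcal B_j(f;-j-1,j+1)$, the function $(y-f(t))/\delta_j(t)$ varies by at most $1/8+O(j^22^{-j})$. This is less than $1/4$ if $j_0$ is large. By approximating this function at corners, we can therefore compute a finite family of squares of $\mathcal P_j$ that covers $\mathcal B_j(f;\alpha,\beta)$ and lies in $\mathcal B_j(f;\alpha-1,\beta+1)$.

For each square $P$ of the family, compute a rational $q_P$ with $q_P\le\delta_j^{-\omega}\le2q_P$ on $P$. Put
$$W_{j,s}(f;\alpha,\beta)=\sum_Pq_P\,\pi_{j,s}(P)\,(\mu_s\times\mu_s)(P).$$
The first inequality is immediate. For the second, a square that is not $j$-light loses at most a factor $8$. On the $j$-light squares, $\delta_j^{-\omega}\pi_j\le\delta_j^2\le4^{-j}$, so their total weight is at most $4^{-j}$. ∎

The following lemma restates the expansion of random Cayley graphs (cf. [1]) in terms of program-size complexity.

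**Lemma 4.10.** *From $0\le h\le k$, with $k\ge2$, one can compute a map $G_{h,k}\colon\{0,1\}^h\to\{0,\dots,2^k-1\}$ with the following property. If $\gamma$ is an integer with $|\gamma|\le k2^k$, and $H(u\mid\gamma,z)\ge h-e$ with $e\ge0$, then*
$$H(\gamma+G_{h,k}(u)\mid z)\ge\min\{k,\ h+H(\gamma\mid z)\}-2e-O(\log k).$$

*Proof.* At a cost of $O(\log k)$ bits we may work modulo $2^k$. By Hoeffding's inequality and a union bound, a random map $G$ has positive probability of satisfying
$$\Big|\sum_u\chi(G(u))\Big|<5\sqrt{k2^h}$$
for all nontrivial characters $\chi$. Such a map can be found by search.

By Parseval's identity and the Cauchy–Schwarz inequality, for sets $C,C'$ of residues, the number of pairs $(u,\gamma)$ with $\gamma\in C$ and $\gamma+G(u)\in C'$ is at most
$$2^{h-k}|C||C'|+5\sqrt{k2^h|C||C'|}.$$
Put $m=H(\gamma\mid z)$ and $m'=H(\gamma+G(u)\mid z)$. Let $C$ and $C'$ consist of the residues of complexity at most $m$ and $m'$ given $z$. The pairs just counted can be enumerated from $z$ and $O(\log k)$ bits. Hence
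$$m+h-e\le\max\Big\{h-k+m+m',\ \frac{h+m+m'}2\Big\}+O(\log k).$$
Solving for $m'$ gives the result. ∎

To obtain exact rates, we use Blackwell's approachability argument [3] in the following form.

**Lemma 4.11.** *Let $\lambda_m,\lambda'_m\in\mathbb R^2$ satisfy $\lambda_{m+1}-\lambda_m=O(m^2)$, $\lambda'_m-\lambda_m=o(m^3)$, and $\langle\lambda'_m,\lambda_{m+1}-\lambda_m\rangle\le o(m^5)$. Then $\lambda_m=o(m^3)$.*

*Proof.* The hypotheses give $|\lambda_{m+1}|^2\le|\lambda_m|^2+o(m^5)$. Sum over $m$. ∎

The last lemma is a scheme for building optimal computers. Here a word counts as an extension of itself.

**Lemma 4.12.** *Let $d\ge3$ and $B=2^{d+1}$. There are a recursive list $v_0=\varnothing,v_1,v_2,\dots$ of distinct words over $\{0,\dots,B-1\}$ and an infinite word $X$ with the following properties.*

1. *The list is a depth-first traversal of a tree. That is, if $v_r=ui$, then $v_{r-1}=u$ when $i=0$, and $v_{r-1}$ extends $u(i-1)$ when $i>0$.*
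2. *The word $X{\restriction}j$ is listed at a position at least $\tau_U(d(j-1))$, and all later words extend it. Moreover, $H(X{\restriction}j)=dj+O(1)$.*
3. *Let $K2^{-L}\le1/2$ and $l_j=L+dj$. Suppose an algorithm starts from $D_0=\{2,3\}$ and, for $r=1,2,\dots$, adds between $1$ and $K$ lengths from $[l_{|v_r|},l_{|v_r|+1}]$. Then all the multisets produced are admissible, and their union is the multiset of program lengths of an optimal computer.*

*Proof.* Process the programs $p$ for $U$ in order. Let $u$ be the last word listed, and put $j=\lceil|p|/d\rceil+1$. If $|u|<j$, pad $u$ with zeros to length $j$. Otherwise add $1$ to $u{\restriction}j$ in base $B$, allowing the first letter to be unbounded for the moment. Attach $p$ to the resulting word, and list the prefixes of that word not yet listed, in order of length.

At any finite time, let $m_j$ count the listed words of length $j$, and let $r_j$ count the programs attached to them. At most $m_{j-1}$ of these words end in $0$. Each of the others either has a program attached or arose from a carry. In the latter case its left sibling has $B$ children. Thus
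$$m_j\le m_{j-1}+r_j+m_{j+1}/B.$$
For $\Sigma=\sum_{j\ge1}m_j2^{-dj}$, this gives $\Sigma\le2^{-d}(1+\Sigma)+2^{-d}+\Sigma/2$. Hence
$$\sum_{r\ge1}2^{-d|v_r|}\le6\cdot2^{-d}<1.\tag{1}$$
In particular $m_1\le6$, so the first letter stays below $B$. Part 1 holds by construction.

By (1), finitely many words of each length are listed. The last words of the successive lengths form a path $X$, and all words after $X{\restriction}j$ extend it. Each program of length at most $d(j-1)$ is attached to a word listed no later than $X{\restriction}j$. This gives the bound on the position. The position is computable from $X{\restriction}j$, so Lemma 2.1 gives $H(X{\restriction}j)\ge dj-O(1)$. The reverse inequality follows from (1).

In part 3, the Kraft sum is at most $3/8+K2^{-L}<1$. Apply the Kraft–Chaitin theorem, with output $U(p)$ for the lengths added at the word attached to $p$, and the empty output otherwise. Then $U(p)$ has a program of length at most $|p|+L+3d$, so the computer is optimal. ∎

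## 5 The proofs of the main results

### 5.1 The proof of Theorem 4.1

Apply Lemma 4.8, the subadditivity of $H$, and $H(\Omega{\restriction}\lfloor Tn\rfloor)=Tn+O(\log n)$. For the last assertion, divide by $n$ and take upper limits. ∎

### 5.2 The proof of Theorem 4.2

Enlarge $I$ so that it has dyadic rational endpoints and contains the given interval in its interior. Apply Lemma 4.9 with $\omega=0$, and put
$$\psi_j=2^jW_j(Q_V;-1,1).$$
By Lemma 4.9(1), it suffices to prove that $\psi_j=O(2^{-\varepsilon j})$ for some $\varepsilon>0$.

The method is to give the current stage a short description whenever too much mass lies just above the graph. By optimality, this forces the graph to rise. Forcing an approximation to move in this way is familiar from Kučera and Slaman [8]. The exponential gain comes from averaging the cost over many scales.

**Estimates.** By Lemma 4.7(4), choose positive integers $e,A$ such that
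$$3\delta_j\le Q_V-Q_{\tau(j-e)}\le(A-2)\delta_j$$
for all large $j$. Choose $e'$ with $\zeta^{e'}\ge c(A+3)$, and put $\theta=2^{-e'-7}$. Define the computable rationals
$$\phi_j(s)=2^jW_{j,s}(Q_s;2,A-1),\qquad\Phi_i(s)=2^i\big(8W_{i,s}(Q_s;-c,A+c)+4^{-i}\big).$$
By Lemma 4.9, for large $j$ and all $s\ge s_0$,
$$\phi_j(s)\le2^jW_j(Q_s;0,A),\qquad\psi_j\le8\phi_j(\tau(j-e))+2^{-j}.\tag{2}$$

Now let $i$ be large and let $s$ lie in the last $i$-epoch. Then $s\ge\tau(i)\ge\sigma(i)$. Also $\mathcal B_i(Q_s;-c-1,A+c+1)\subset\mathcal B_{i-e'}(Q_V;-1,1)$, by Lemma 4.7(2). Hence
$$2^iW_i(Q_s;-c,A+c)\le\Phi_i(s)\le2^{e'+3}\psi_{i-e'}+2^{-i}.\tag{3}$$

**Procedures.** For each $q\ge1$ and each $J\ge j_0+l_0+A+c$ we run a separate procedure. Put $d=4^q$ and $K_J=\{Jd,\dots,Jd+d-1\}$. At each stage $s\ge s_0$ at which the procedure is not waiting, it looks for the least $j\in K_{J+2}$ such that, for all $i\in K_J$:

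* **(a)** $\phi_j(s)\ge\theta\Phi_i(s)$;
* **(b)** $2^{-j}$, plus the cost of its earlier requests in the current $i$-epoch, is at most $2^{-i}/\theta$.

If there is such a $j$, the procedure issues the *request* $(s,j)$, at cost $2^{-j}$. It then waits, and is active again at the first stage $s'>s$ with $|p_{s'}|\le j-e'$. At that stage $Q_{s'}\ge Q_s+A\delta_j$. So the bands $\mathcal B_j(Q_s;0,A)$ belonging to the requests of one procedure are pairwise disjoint.

By (b), the total cost of the procedure is at most $N_i2^{-i}/\theta$ for *each* $i\in K_J$. It is therefore at most the average
$$\frac1{\theta d}\sum_{i\in K_J}N_i2^{-i}.$$
Summing over $J$ and using Lemma 4.7(1), the procedures with a given $q$ have total cost $O(4^{-q})$. Thus the sum of $2^{q-j}$ over all requests of all procedures is finite. By the Kraft–Chaitin theorem, every request satisfies $H(s)\le j-q+O(1)$, with a constant independent of $q$.

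By Lemma 2.1, we can now fix $q$ so large that $d\ge e+e'+c_1$ and every request $(s,j)$ with this $q$ satisfies
$$s<\tau(j-e-e').\tag{4}$$

**Claim.** *If $J$ is large and $j\in K_{J+2}$, then at $s=\tau(j-e)$ condition (a) fails for some $i\in K_J$.*

Suppose that (a) holds for all $i\in K_J$. We first check that the procedure is not waiting at stage $s$. Let $(s',j')$ be an earlier request. If $j'\ge j+e'$, then $|p_s|\le j'-e'$, so the wait has ended. Otherwise (4) gives $s'<\tau(j'-e-e')\le s$, and again the wait has ended.

Next we check (b). Fix $i\in K_J$. Since $j-e\ge i+c_1$, the stage $s$ lies in the last $i$-epoch. Consider the earlier requests in this epoch, together with the proposed request $(s,j)$. Let $\mathcal U$ be the union of their disjoint bands. For each such $(s',j')$, Lemma 4.7(2) gives $\mathcal U\subset\mathcal B_i(Q_{s'};-c,A+c)$. By (2), (a) and (3),
$$2^{j'}\nu_i\big(\mathcal B_{j'}(Q_{s'};0,A)\big)\ge\phi_{j'}(s')\ge\theta\Phi_i(s')\ge\theta2^i\nu_i(\mathcal U).$$
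Here $\nu_i(\mathcal U)>0$, because $\Phi_i(s')>0$. Dividing by $2^{j'}$ and summing gives $\sum2^{-j'}\le2^{-i}/\theta$, which is (b).

The procedure therefore issues a request $(s,j'')$ with $j''\le j$. By (4), $s<\tau(j''-e-e')\le s$. This contradiction proves the claim.

**Conclusion.** Put $\Psi_J=\max_{j\in K_J}\psi_j$. The claim, (2) and (3) give
$$\Psi_{J+2}\le\tfrac12\max(\Psi_{J-1},\Psi_J)+2^{1-J}$$
for all large $J$. By induction, $\Psi_J=O(2^{-J/4})$. The theorem follows with $\varepsilon=1/(4d)$. ∎

### 5.3 The proof of Theorem 4.3

The three closed conditions
$$\text{(I)}\ \ a(t)+b(t)\ge1,\qquad\text{(II)}\ \ b(t)\ge\max(a(t),t),\qquad\text{(III)}\ \ a(t)\ge\max(b(t),t)$$
cover $I$. After shrinking $I$, we may assume that one of them holds throughout, and that $I$ is compact with dyadic rational endpoints.

Fix a real $R$ that is Martin-Löf random relative to $\Omega$. By symmetry of information,
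$$H(\Omega{\restriction}n,R{\restriction}n')\ge n+n'-O(\log(n+n')).\tag{5}$$

**Moves.** Put $n_m=m^3$ and $k_m=n_{m+1}-n_m$. For $m\ge m_0$ we construct multiples $x_m,y_m$ of $2^{-n_m}$ with $|y_m-Q_V(x_m)|\le c2^{-n_m}$. We start with $x_{m_0}$ the midpoint of $I$.

At step $m$, write $k=k_m$. We choose $h\le k$ and a possibly empty block $v$ of at most $k-h$ bits of $\Omega$, which we read as an integer. Let $u$ be the next $h$ unused bits of $R$. An *$x$-move* sets
$$x_{m+1}=x_m+(v+G_{h,k}(u))2^{-n_{m+1}}$$
and obtains $y_{m+1}$ by rounding $Q_V(x_{m+1})$ down. A *$y$-move* is defined in the same way, with $x$ and $y$ exchanged and $Q_V^{-1}$ in place of $Q_V$.

Each move changes both coordinates by $O(2^{-n_m})$. If $m_0$ is large, the points $x_m$ therefore stay near the midpoint of $I$ and converge to some $T$. Both $T-x_m$ and $Q_V(T)-y_m$ are $O(2^{-n_m})$. Since $n_{m+1}/n_m\to1$, it suffices to arrange
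$$H(x_m)=a(T)n_m+o(n_m),\qquad H(y_m)=b(T)n_m+o(n_m).\tag{6}$$

The block $v$ at step $m$ will always lie within $\Omega{\restriction}\lfloor Tn_m\rfloor$. Let $z_m$ consist of this prefix of $\Omega$ and the bits of $R$ used before step $m$. Applying Lemma 4.8 once for each step gives
$$H(x_m,y_m\mid z_m)=O(m\log m)=o(k_m).\tag{7}$$

**Claim.** *In an $x$-move,*
$$\min(k,h+Tk)-o(k)\le H(y_{m+1})-H(y_m)\le k+o(k).\tag{8}$$
*If $v$ is empty, then also $H(x_{m+1})-H(x_m)=h+o(k)$. The symmetric statements hold for a $y$-move.*

The number $y_m$ is obtained from $y_{m+1}$ with $O(\log m)$ bits. So the difference in (8) is $H(y_{m+1}\mid y_m)+O(\log m)$, and likewise for $x$. The upper bounds are then clear. If $v$ is empty, the lower bound for $x$ follows from (5), (7), and Lemma 4.10 with $\gamma=0$.

For the lower bound in (8), put
$$t^*=Q_V^{-1}(y_m),\qquad\gamma=\lfloor2^{n_{m+1}}(x_m-t^*)\rfloor+v.$$
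Then $\gamma=O(2^k)$. Apply Lemma 4.8 at temperature $t^*$ and precision $n_{m+1}$. Together with (7), it shows that, given $z_m$, each of $\gamma$ and $\Omega{\restriction}\lfloor Tn_{m+1}\rfloor$ is obtained from the other with $o(k)$ bits. By (5),
$$H(\gamma\mid z_m)\ge Tk-o(k),\qquad H(u\mid\gamma,z_m)\ge h-o(k).$$
Lemma 4.10 now gives $H(\gamma+G_{h,k}(u)\mid z_m)\ge\min(k,h+Tk)-o(k)$.

By the mean value theorem, for some $\xi=T+O(2^{-n_m})$,
$$\gamma+G_{h,k}(u)=\frac{2^{n_{m+1}}(y_{m+1}-y_m)}{Q_V'(\xi)}+O(1).$$
The numerator is $O(2^k)$. The denominator is
$$2^k\big(Q_V(x_m+2^{-k})-Q_V(x_m)\big)+O(2^{-k}).$$
By Lemma 4.8 and (7), these two values of $Q_V$ are obtained to precision $2^{-n_m}\le2^{-2k}$ from $z_m$ with $o(k)$ bits. Hence $\gamma+G_{h,k}(u)$ is obtained from $y_{m+1}$ and $z_m$ with $o(k)$ bits. Since $H(y_{m+1}\mid y_m)\ge H(y_{m+1}\mid z_m)-o(k)$ by (7), this proves (8).

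For a $y$-move, use $\gamma=\lfloor2^{n_{m+1}}(y_m-Q_V(x_m))\rfloor+v$, and apply Lemma 4.8 at temperature $x_m$. The derivative then appears as a factor instead of a divisor. This proves the claim.

**Case (I).** We always take $v$ empty. Put
$$\lambda_m=\big(H(x_m)-a(T)n_m,\ H(y_m)-b(T)n_m\big).$$
Let $\lambda'_m=(\alpha,\beta)$ be the same vector with $a(x_m),b(x_m)$ in place of $a(T),b(T)$. By continuity, $\lambda'_m-\lambda_m=o(m^3)$. Choose the move as follows.

* If $\beta\le0$, make an $x$-move with $h=\lfloor a(x_m)k\rfloor$. The first coordinate of $\lambda_m$ changes by $o(k)$. The second changes by at least $-o(k)$, because $b(T)\le\min(1,a(T)+T)$.
* If $\alpha\le0<\beta$, make a $y$-move with $h=\lfloor b(x_m)k\rfloor$. The symmetric estimates hold.
* If $\alpha\ge\beta>0$, make an $x$-move with $h=0$. Then
$$\langle\lambda'_m,\lambda_{m+1}-\lambda_m\rangle\le k\big(-a(T)\alpha+(1-b(T))\beta\big)+o(m^5),$$
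and the first term is nonpositive by (I).
* If $\beta>\alpha>0$, make a $y$-move with $h=0$. The symmetric estimate holds.

In every case the inner product is at most $o(m^5)$. Lemma 4.11 gives (6).

**Case (II).** Make only $x$-moves. Take $h=\lfloor(b(x_m)-x_m)k_m\rfloor$, and let $v$ be the next
$$\lfloor(a(x_m)-b(x_m)+x_m)k_{m-1}\rfloor$$
unused bits of $\Omega$. The coefficient of $k_{m-1}$ lies in $[0,x_m]$. So at most $T(n_m-n_{m_0-1})+O(1)$ bits of $\Omega$ are used through step $m$. For large $m_0$ this is at most $\lfloor Tn_m\rfloor$, as required. Also $h+|v|\le k$.

The number $x_m$ is computed from the earlier blocks $u,v$ and $O(m\log m)$ further bits. By (5), the new pair $(u,v)$ has complexity at least $h+|v|-o(k)$ given $x_m$. Lemma 4.10, with $\gamma=v$ and $z=x_m$, gives
$$H(x_{m+1})-H(x_m)=h+|v|+o(k)=a(T)k+o(k).$$
Summing (8) gives $H(y_m)\ge b(T)n_m-o(n_m)$. By (7), $H(y_m)\le H(z_m)+o(n_m)\le b(T)n_m+o(n_m)$. This proves (6).

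**Case (III).** Argue as in Case (II), with $y$-moves and with $a$ and $b$ exchanged. ∎

### 5.4 The proof of Theorem 4.4

Shrink $I$ to a compact interval with dyadic rational endpoints. We use Lemma 4.12, choosing first $d$ and then $L$ sufficiently large. In particular, we require
$$(a+b)d/t_+\ge d+1.\tag{9}$$
Each letter of $X$ will be written into the temperature, the value, or both. We add programs to keep the graph close to the point so described. Let $f$ denote $Q[D]$ for the current multiset $D$.

**Construction.** Each listed word $u$ receives a rational point $(t_u,y_u)$ and a pair $\chi_u\in\{(1,0),(0,1),(1,1)\}$. The rule for $\chi_u$ is given below. If $|u|=j$, put $u^*=u{\restriction}\lfloor\sqrt j\rfloor$, and let $\epsilon_u$ be the largest power of two not exceeding $\delta_{l_{j+1}}(t_{u^*})$. The children of $u$ receive
$$t_{ui}=t_u-(i+1)\epsilon_u\chi_u^1,\qquad y_{ui}=y_u+(i+1)\epsilon_u\chi_u^2.$$

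When a word $v$ is listed, we add copies of the length $l_{|v|+1}$ until
$$0\le y_v-f(t_v)\le3c\,\delta_{l_{|v|+1}}(t_v).\tag{10}$$
Each copy raises $f$ by at most $c\,\delta_{l_{|v|+1}}$. So approximate comparisons suffice to do this effectively, provided that $y_v-f(t_v)$ is initially nonnegative. Let $t_\varnothing$ be the midpoint of $I$, and choose $y_\varnothing$ to satisfy (10) for $D_0$.

**Optimality.** Let $|u|=j$ and let $v$ extend $u$. Then $|t_v-t_{u^*}|\le2B2^{-L-d\sqrt j}$. If $L$ is large, all the points $t_v$ lie in $I$, and this bound is below $1/(cl_{j+1})$ for all $j$. Lemma 4.6(1) then gives
$$\tfrac14\delta_{l_{j+1}}(t_v)\le\epsilon_u\le2\delta_{l_{j+1}}(t_v),\qquad\epsilon_{ui}\le8\zeta^{-d}\epsilon_u.\tag{11}$$

Suppose that $v=ui$ is listed immediately after $v'$. By Lemma 4.12(1) and (11),
$$(t_{v'}-t_v,\ y_v-y_{v'})=\epsilon_u\chi_u+O(B\zeta^{-d}\epsilon_u),$$
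with an absolute constant. Note that $B\zeta^{-d}\to0$ as $d\to\infty$. Before anything is added at $v$, we have
$$y_v-f(t_v)=\big(y_{v'}-f(t_{v'})\big)+(y_v-y_{v'})+f'(\xi)(t_{v'}-t_v)$$
for some $\xi\in I$. The first term lies in $[0,12c\epsilon_u]$, by (10) and (11). For large $d$, the whole expression therefore lies in $[\epsilon_u/(2c),15c\epsilon_u]$.

The ratio $\epsilon_u/\delta_{l_{|v|+1}}(t_v)$ lies between $\zeta^d/4$ and $2^{1+d/t_-}$. For large $d$, we thus add at least one length at $v$, and at most $K=30c^22^{d/t_-}$. Since $K$ does not depend on $L$, we may assume $K2^{-L}\le1/2$. By induction, the multisets stay admissible and all these estimates remain valid. Lemma 4.12(3) gives an optimal computer $V$.

Put $T=\lim_jt_{X{\restriction}j}$. By (10) and Lemma 4.6(2), $Q_V(T)=\lim_jy_{X{\restriction}j}$. Write $\epsilon_{X{\restriction}j}=2^{-n}$, so that $n=dj/T+O(\log j)$. The point of $X{\restriction}j$ is within $O(2^{-n})$ of $(T,Q_V(T))$, and its coordinates differ from those of $(t_\varnothing,y_\varnothing)$ by multiples of $2^{-n}$. Hence
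$$H(t_{X{\restriction}j})=H(T{\restriction}n)+O(\log n),\qquad H(y_{X{\restriction}j})=H(Q_V(T){\restriction}n)+O(\log n).\tag{12}$$

**The rule for $\chi$.** Put $\chi_\varnothing=(1,1)$. A word whose length is not a cube inherits $\chi$ from its parent. Suppose that $u=v_r$ has length $j=m^3>0$. Let $\hat H(q)$ be the minimum of $dj$ and the lengths of those among the first $r$ programs for $U$ that output $q$. Compute the rational vector
$$\lambda'_u=\big(\hat H(t_u)-adj/t_u,\ \hat H(y_u)-bdj/t_u\big).$$
If both coordinates are positive, let $\chi_u$ have a single $1$, at a smallest coordinate. Otherwise let $\chi_u$ have $1$ exactly at the nonpositive coordinates.

**The rates.** Put $u_m=X{\restriction}m^3$ and $k=(m+1)^3-m^3$. The point of $u_m$ is computable from $u_m$, so each coordinate has complexity at most $dm^3+O(1)$. All programs for $U$ of length at most $d(m^3-1)$ have appeared when $u_m$ is listed. Thus $\hat H=H+O(1)$ for both coordinates. Consequently $\lambda'_{u_m}=\lambda_m+O(1)$, where
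$$\lambda_m=\big(H(t_{u_m})-adm^3/T,\ H(y_{u_m})-bdm^3/T\big).$$

If $\chi^1_{u_m}=0$, then $t_{u_{m+1}}=t_{u_m}$. Suppose that $\chi^1_{u_m}=1$. All the scales $\epsilon_{X{\restriction}j}$ with $j\le(m+1)^3$ are computable from the first $O(m^{3/2})=o(k)$ letters of $X$. For large $d$, successive scales decrease by a factor of at least $4B$. Given these scales, the difference $t_{u_m}-t_{u_{m+1}}$ and the $k$ new letters of $X$ therefore determine each other.

These letters have complexity at most $(d+1)k+o(k)$. By Lemma 4.12(2), their complexity given $u_m$ is at least $dk-o(k)$. Also, $t_{u_m}$ is obtained from $t_{u_{m+1}}$ with $O(\log m)$ bits. It follows that
$$dk-o(k)\le H(t_{u_{m+1}})-H(t_{u_m})\le(d+1)k+o(k).$$
The same statements hold for $y$ and $\chi^2$.

If both coordinates of $\lambda'_{u_m}$ are positive, and $\beta$ is the smaller, then (9) gives
$$\langle\lambda'_{u_m},\lambda_{m+1}-\lambda_m\rangle\le\beta k\big(d+1-(a+b)d/T\big)+o(m^5)\le o(m^5).$$
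Otherwise, $\lambda_m$ decreases where $\lambda'_{u_m}$ is positive. It changes by at least $-o(k)$ elsewhere, because $a,b<T$. The inner product is again at most $o(m^5)$.

Lemma 4.11 gives $\lambda_m=o(m^3)$. By (12), $\rho(T)=a$ and $\rho(Q_V(T))=b$. ∎

### 5.5 The proof of Theorem 4.5

We may assume that $\eta<1$ is rational. Enlarge $I$ as in Section 5.2. We use Lemma 4.12, and Lemma 4.9 with $D_0=\{2,3\}$ and $\omega=1-\eta$. By Lemma 4.9(1), it suffices to construct an optimal $V$ with
$$W_{l_j}(Q_V;-1,1)=O(1).\tag{13}$$
This time we add programs to steer the graph away from mass. Again $f$ denotes the current function.

**Constants.** Choose a positive integer $g$ with $6c^2\le2^{\eta g/2}$. Put
$$N=2^{\lceil g/t_-\rceil},\qquad A=cN+2,\qquad A_1=c+c^2(A+3)+cN,\qquad A'=2A_1+A+1.$$
Next choose a multiple $d\ge3$ of $g$ so large that, with $B=2^{d+1}$,
$$(A'B+1)\zeta^{-d}\le1,\qquad64(A'+4)2^{-\eta d/2}\le\tfrac12.\tag{14}$$
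Put $K=1+Bc(A+3)+dN$. Finally choose $L\ge l_0+j_0+A'B$ with $K2^{-L}\le1/2$.

**Shifts.** A *shift at level $j$* adds $b_i$ copies of the length $l_j+ig$ for each $i=1,\dots,d/g$, where $0\le b_i<N$. It changes $f$ to a function $\tilde f$ with $f\le\tilde f\le f+cN\delta_{l_j}$.

Suppose that the $b_i$ are independent and uniform. We claim that, for each $t\in I$ and each interval $J$ of length $\delta_{l_{j+1}}(t)$,
$$\Pr[\tilde f(t)\in J]\le2^{\eta d/2}\,\frac{\delta_{l_{j+1}}(t)}{\delta_{l_j}(t)}.\tag{15}$$

Write $w_i=\delta_{l_j+ig}(t)$, so that $Nw_{i+1}\ge w_i$. Let $P_i$ be the largest probability with which the value at $t$, after the first $i$ groups of lengths, lies in a given interval of length $w_i$. Then $P_0=1$.

For the next value to lie in a given interval of length $w_{i+1}$, the present value must lie in a certain interval of length $2cNw_{i+1}$. This has probability at most $3cN(w_{i+1}/w_i)P_i$. For fixed $b_1,\dots,b_i$, at most $2c$ values of $b_{i+1}$ then succeed, by Lemma 4.6(3). So $P_{i+1}\le6c^2(w_{i+1}/w_i)P_i$. Multiplying these inequalities gives (15).

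**Construction.** When $v=v_r$ is listed, with length $j$ and parent $u$, do the following.

1. Add one copy of $l_j$.
2. If $u\ne\varnothing$, make *skips* as long as $W_{l_j,r}(f;-1,A)>M_u/B$ and the children of $u$ have made fewer than $B$ skips in total. A skip adds $c(A+3)$ copies of $l_j$. Let $f_v$ be the function after this step.
3. Perform a shift at level $j$ that minimizes $W_{l_{j+1},r}(\tilde f;-2,A'B)$. Call the result $\tilde f_v$, and put
$$M_v=8W_{l_{j+1},r}(\tilde f_v;-2,A'B)+4^{-l_{j+1}}.$$

This is effective and adds between $1$ and $K$ lengths. By Lemma 4.12(3), it defines an optimal computer $V$.

**Verification.** The children of a word of length $j$ together raise $f$ by at most $BA_1\delta_{l_{j+1}}$. Since $B\zeta^{-d}\le1/2$, all its proper descendants together raise $f$ by at most $2BA_1\delta_{l_{j+1}}$.

Now let $u=X{\restriction}j$, and put $\psi_j=W_{l_j}(f_u;-1,A)$. All words after $u$ extend it. By (14), it follows that $f_u\le Q_V\le f_u+(A-1)\delta_{l_j}$. Hence
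$$W_{l_j}(Q_V;-1,1)\le\psi_j,$$
and it remains to bound $\psi_j$.

Consider the shift at $u$, and let $r$ be the position of $u$. By (14), every possible band $\mathcal B_{l_{j+1}}(\tilde f;-3,A'B+1)$ lies in $\mathcal B_{l_j}(f_u;-1,A)$. By (15), a given point $(t,y)$ belongs to the band of a random shift with probability at most
$$(A'B+4)2^{\eta d/2}\,\delta_{l_{j+1}}(t)/\delta_{l_j}(t).$$
We also have $\nu_{l_{j+1}}\le\nu_{l_j}$ and
$$\delta_{l_{j+1}}^{\,\eta-1}\cdot\frac{\delta_{l_{j+1}}}{\delta_{l_j}}\le2^{-\eta d}\,\delta_{l_j}^{\,\eta-1}.$$
The minimum in step 3 is at most the average over all shifts. By Lemma 4.9(2) and integration,
$$W_{l_{j+1},r}(\tilde f_u;-2,A'B)\le(A'B+4)2^{-\eta d/2}\psi_j.\tag{16}$$

For large $j$, Lemmas 4.12(2) and 4.9(3) give $r\ge\sigma(l_{j+1})$. Thus $W_{l_{j+1}}(\tilde f_u;-2,A'B)\le M_u$.

Whenever a child of $u$ makes a skip, the current band $\mathcal B_{l_{j+1}}(f;-2,A+1)$ has weight greater than $M_u/B$. These bands are disjoint, because a skip raises $f$ by at least $(A+3)\delta_{l_{j+1}}$. They all lie in $\mathcal B_{l_{j+1}}(\tilde f_u;-2,A'B)$. So fewer than $B$ skips occur.

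Step 2 at $X{\restriction}(j+1)$ therefore ends with its estimate at most $M_u/B$. By Lemma 4.9(2), (16) and (14),
$$\psi_{j+1}\le\frac{8M_u}{B}+4^{-l_{j+1}}\le\frac12\psi_j+1$$
for all large $j$. This proves (13). ∎

## 6 Some properties of the set of possible rates

The compression rates in Theorems 3.1 and 3.2 persist when "computable" is weakened to "of rate zero". They are also the only cases of equality in $T\le a+b$.

**Corollary 6.1.** *Let $V$ be optimal and $T\in(0,1)$. If $\rho(T)=0$, then $\rho(Q_V(T))=T$. If $\rho(Q_V(T))=0$, then $\rho(T)=T$. In every other case,*
$$\bar\rho(T)+\bar\rho(Q_V(T))>T.$$

*Proof.* The first two assertions and the weak inequality follow from Theorem 4.1. If two positive upper rates had sum $T$, both would be less than $T$, contrary to Theorem 4.2. ∎

This corollary concerns rates only. It does not assert Tadaki's finer lower bound $Tn-O(1)$.

**Corollary 6.2.** *For every optimal $V$, each of the following holds on a dense set of $T\in(0,1)$:*

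1. *$\rho(T)=\rho(Q_V(T))=T$;*
2. *$\rho(T)=1$ and $\rho(Q_V(T))=1-T$.*

*Proof.* Apply Theorem 4.3 to $(a(t),b(t))=(t,t)$ and to $(1,1-t)$. ∎

Finally, let $\Sigma_V$ be the closure in $(0,1)\times[0,1]^2$ of the set of all triples $(T,\bar\rho(T),\bar\rho(Q_V(T)))$.

**Theorem 6.3.** *As $V$ ranges over the optimal computers,*
$$\bigcap_V\Sigma_V=\Delta_0,\qquad\overline{\bigcup_V\Sigma_V}=\Delta,$$
*but no single $V$ has $\Sigma_V=\Delta$. The same holds if $\Sigma_V$ is defined using only the temperatures at which both compression rates exist.*

*Proof.* Theorem 4.1 gives $\Sigma_V\subset\Delta$. The set $\Delta_0$ is the closure of its interior. Applying Theorem 4.3 with constant functions near interior points gives $\Delta_0\subset\Sigma_V$.

Let $(t,a,b)\in\Delta\setminus\Delta_0$, so that $\max(a,b)<t\le a+b<1$. By Theorem 4.4, this point is a limit of points of $\bigcup_V\Sigma_V$. By Theorem 4.5 with $\eta<1-a-b$, some $\Sigma_V$ misses a neighborhood of it.

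By Theorem 4.2, no $\Sigma_V$ contains $(t,t/2,t/2)$. The last assertion holds because Theorems 4.3 and 4.4 produce temperatures at which both limits exist. ∎

We do not know whether a single optimal computer can have $\Sigma_V=\Delta_0$.
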